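# GriT-DBSCAN Revisited: A Short Proof of Exactness and Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** GriT-DBSCAN is a grid-based clustering algorithm of Huang, Ma, Liu and Liu. Their main theorem says that it returns the DBSCAN clustering of $n$ points in $O(\kappa n+\eta)$ expected time, where $\kappa$ is the largest number of iterations in a merging test and $\eta$ is the largest grid coordinate. We give a shorter, self-contained proof for the same algorithm. First, one inequality justifies both of its pruning rules, without tangent cones or spherical trigonometry. Second, one graph contraction identifies the clusters, and one sum pays for all the work done after the grids are indexed. The same inequality also yields planar inputs on which the algorithm takes quadratic time, so the factor $\kappa$ cannot be dropped.

**Index Terms.** DBSCAN, grid-based clustering, pruning, analysis of algorithms.

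## 1 Introduction

Density-based clustering groups the points of a data set according to the dense regions that they occupy. Its best-known method, DBSCAN [1], examines the $\epsilon$-neighborhood of every point and can therefore take quadratic time. Grid-based algorithms [2]–[4] avoid most of this work. What remains is to decide, for two nearby grids, whether they contain core points within distance $\epsilon$ of each other.

GriT-DBSCAN [5] makes this decision by alternating between the two grids and deleting points that cannot affect the answer. One deletion rule uses distances and the other uses angles. Theorem 4 of [5] states that the resulting algorithm is exact and runs in $O(\kappa n+\eta)$ expected time, with the dimension $d$ and the threshold $MinPts$ treated as constants.

The proof in [5] handles the two rules separately. For the angle rule, it distinguishes the ways in which a line can meet a sphere, and then introduces a dihedral angle and applies the spherical law of cosines. It verifies the clusters by two chain arguments, each with cases for core and non-core points. It takes the cost of two of the four steps from [2].

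This paper makes three contributions.

- We show that the two deletion rules are one lower bound on a distance, evaluated at two angles. The bound takes one application of the Cauchy–Schwarz inequality.
- We prove the whole theorem for the unchanged algorithm, in the explicit form $O((\kappa+MinPts)\,n+\eta)$. We assume only standard sorting, hashing and graph search.
- We use the same lower bound to construct inputs with $\eta=1$ and $\kappa\ge n/4$ that force quadratic time.

Section 2 describes the earlier ideas that we use, and Section 3 fixes definitions. Section 4 contains the complete proof. Section 5, on which the proof does not depend, studies $\kappa$. Section 6 concludes.

## 2 Related Work

### 2.1 Grid-based Analyses

Gunawan [2], working with de Berg, introduced the four-step grid framework and obtained $O(n\log n)$ time in the plane. Gan and Tao [3] extended it to every fixed dimension, with a subquadratic exact algorithm and an approximate algorithm of linear expected time. De Berg, Gunawan and Roeloffzen [4] describe the clusters through the graph of core points, collapse each box to a vertex, and charge scans to the points of neighboring boxes. Our contraction and counting arguments are theirs [4, Lemmas 3 and 4], with the merging tests included in the same count.

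Recently, Cheng, Mo and Ding [6] obtained exact DBSCAN in three dimensions in $O(n\operatorname{polylog}n)$ expected time by a different algorithm. None of these results covers the merging test of GriT-DBSCAN. The only earlier proof of its guarantee that we know is the one in [5].

### 2.2 Pivot-based Bounds

Connor, Vadicamo, Cardillo and Rabitti [7, Section 3] use the following fact in similarity search: if points are rotated into one half-plane about the line through two pivots, their distances do not increase. Thordsen and Schubert [8] derive bounds of this kind from the Cauchy–Schwarz inequality.

Inequality (4) below is this known fact in polar coordinates, and we include its proof. Our observation is that it contains all the geometry that the merging test needs.

## 3 Preliminaries

Table 1 collects the notation, which mostly follows [5]. As there, a *grid* is a single cubical cell.

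**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $P$, $n$, $d$ | Data set, its size, its dimension |
| $\epsilon$, $MinPts$ | Radius and density threshold |
| $Gs$ | Set of non-empty grids |
| $P_g$, $n_g$ | Points in the grid $g$, and their number |
| $Nei(g)$ | Non-empty neighbors of $g$, including $g$ |
| $\ell$, $w$, $D$ | $\epsilon/\sqrt d$, $\ \lceil\sqrt d\,\rceil$, $\ (2w+1)^d$ |
| $\eta$ | Largest coordinate of a non-empty grid |
| $\kappa$ | Largest number of iterations in a merging test |

### 3.1 DBSCAN

Let $P$ be a set of $n$ points in $\mathbb R^d$. Two points are *close* if their Euclidean distance is at most $\epsilon$. For $K\subseteq P$, let $N_\epsilon(K)$ be the set of points of $P$ that are close to some point of $K$.

**Definition 1.** A point of $P$ is a *core point* if at least $MinPts$ points of $P$, itself included, are close to it. The *core graph* $H$ has the core points as vertices and the close pairs of core points as edges.

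**Definition 2.** A point $q$ is *density-reachable* from a core point $p$ if there is a sequence $p=p_1,\dots,p_z=q$ in $P$ in which consecutive points are close and $p_1,\dots,p_{z-1}$ are core points.

Each cluster of DBSCAN consists of the points density-reachable from one core point, and points in no cluster are noise. A sequence as in Definition 2 is a walk in $H$ followed by at most one further step to a close point. Hence

$$\text{the clusters are the sets } N_\epsilon(K),\ \text{where } K \text{ is a connected component of } H. \tag{1}$$

A non-core point may lie in several clusters, and we report all of them.

### 3.2 Conventions

We use the cost model implicit in [5]. Arithmetic, floors, square roots and inverse trigonometric functions take constant time. A hash table operation takes constant expected time. The constants in our $O(\cdot)$ bounds depend only on $d$.

We read the pseudocode of [5] in its evidently intended sense. An offset is updated with the key of the child being visited, the search queue advances after each grid, and a merging test works on copies of its two sets and stops as soon as one is empty.

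## 4 The Proposed Proof

We recall each part of GriT-DBSCAN and prove what is needed about it. Both the index and the merging test will be shown never to lose a close pair. The main theorem follows in Section 4.4.

### 4.1 Constructing the Grids

A point $x\in P$ belongs to the grid $g\in\{0,\dots,\eta\}^d$ with coordinates

$$g_j=\Big\lfloor \big(x_j-\min_{z\in P}z_j\big)\big/\ell\Big\rfloor .$$

The algorithm lists the non-empty grids in lexicographic order, together with their points, by $d$ passes of counting sort. This takes $O(n+\eta)$ time.

Two fractional parts differ by less than $1$. So for $x\in P_g$ and $y\in P_{g'}$,

$$(|g_j-g'_j|-1)\,\ell<|x_j-y_j|<(|g_j-g'_j|+1)\,\ell . \tag{2}$$

### 4.2 Indexing the Grids

**Definition 3.** The *offset* of two grids and the *neighbors* of a non-empty grid are

$$\mathrm{off}(g,g')=\sum_{j=1}^d\max\{|g_j-g'_j|-1,\,0\}^2,\qquad Nei(g)=\{g'\in Gs:\mathrm{off}(g,g')<d\}.$$

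The neighbor relation is symmetric. Neighbors differ by at most $w$ in each coordinate, so $|Nei(g)|\le D$.

The *grid tree* is the trie of the coordinate vectors in $Gs$. It is built in one pass over the sorted list, and the children of each node are linked in order of their keys. If a node $t$ has more than $MinPts$ children, one pass over them fills in a hash table. The table maps $(t,k)$, for $0\le k\le\eta$, to the first child with key in $[k-w,k+w]$ whenever there is one.

The *query* for $g$ descends from the root, one level at a time. To reach depth $j$, it lists the children of the retained nodes whose keys lie in the window $[g_j-w,g_j+w]$. It does so by scanning all the children if there are at most $MinPts$, and otherwise by one hash lookup and a walk along the links. A listed child is retained if the first $j$ terms of its offset from $g$ sum to less than $d$. The retained leaves are returned in order of offset.

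**Theorem 1.**

(a) Points in the same grid are close, and close points lie in neighboring grids.

(b) The query for $g$ returns $Nei(g)$. Constructing the grids and the tree and running all queries takes $O(MinPts\cdot n+\eta)$ expected time.

*Proof.* (a) Let $x\in P_g$ and $y\in P_{g'}$. If $g=g'$, the right half of (2) gives $dist(x,y)^2<d\ell^2=\epsilon^2$. If $\mathrm{off}(g,g')\ge d$, the left half gives $dist(x,y)^2>\mathrm{off}(g,g')\,\ell^2\ge\epsilon^2$.

(b) A neighbor of $g$ passes every window test and every offset test. Any other grid has offset at least $d$ and is rejected at depth $d$ at the latest. The tree has at most $dn+1$ nodes, and each causes at most $2w+1$ hash insertions. Each of the at most $n$ queries retains at most $D$ nodes per level and spends $O(MinPts)$ expected time on each. ∎

### 4.3 Merging Two Grids

#### 4.3.1 The Pruning Rules

Let $A$ and $B$ be non-empty finite point sets. Take a *pivot* $p\in A$, let $q$ be a point of $B$ nearest to $p$, and suppose that $dist(p,q)>\epsilon$.

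For any point $z$, put $r_z=dist(p,z)$, and let $\theta_z\in[0,\pi]$ be the angle between $z-p$ and $q-p$. We set $\theta_p=0$. GriT-DBSCAN deletes $x\in A$ if either of the following holds:

$$r_x<r_q-\epsilon, \tag{R1}$$

$$\theta_x>\max_{y\in B}\Big(\theta_y+\arcsin\frac{\epsilon}{r_y}\Big). \tag{R2}$$

**Theorem 2.** A deleted point $x$ is close to no point $y\in B$.

*Proof.* Consider the function

$$f(\beta)=r_x^2+r_y^2-2r_xr_y\cos\beta=(r_x-r_y\cos\beta)^2+(r_y\sin\beta)^2 . \tag{3}$$

It is nondecreasing on $[0,\pi]$, and strictly increasing if $x\neq p$. Split $x-p$ and $y-p$ into components parallel and perpendicular to $q-p$. The Cauchy–Schwarz inequality for the perpendicular components gives

$$(x-p)\cdot(y-p)\le r_xr_y(\cos\theta_x\cos\theta_y+\sin\theta_x\sin\theta_y)=r_xr_y\cos(\theta_x-\theta_y),$$

that is,

$$dist(x,y)^2\ge f(|\theta_x-\theta_y|). \tag{4}$$

Under (R1) we have $r_y-r_x>\epsilon$, because $r_y\ge r_q$. Hence

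$$dist(x,y)^2\ge f(0)=(r_y-r_x)^2>\epsilon^2 .$$

Under (R2) we have $x\ne p$ and $\theta_x-\theta_y>\arcsin(\epsilon/r_y)$. Hence

$$dist(x,y)^2>f\Big(\arcsin\frac{\epsilon}{r_y}\Big)=\Big(r_x-\sqrt{r_y^2-\epsilon^2}\Big)^2+\epsilon^2\ge\epsilon^2. \tag{5}$$

∎

#### 4.3.2 Fast Merging Algorithm

An *iteration* of FastMerging in [5] consists of two symmetric halves, which we call *rounds*. Algorithm 1 is the same procedure, written one round at a time.

> **Algorithm 1. FastMerging$(A,B)$**
>
> 1. Choose $p\in A$ at random.
> 2. Find a point $q\in B$ nearest to $p$. If $p$ and $q$ are close, return *yes*.
> 3. Delete from $A$ every point satisfying (R1) or (R2). If $A$ is now empty, return *no*.
> 4. Replace $(A,B,p)$ by $(B,A,q)$ and go to line 2.

**Theorem 3.** FastMerging terminates, and it returns *yes* if and only if $A\times B$ contains a close pair. Each round takes $O(|A|+|B|)$ time.

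*Proof.* Line 3 always deletes the pivot, since $r_p=0$ satisfies (R1). So the procedure terminates. It returns *yes* only on finding a close pair. Conversely, by Theorem 2 neither member of a close pair is ever deleted, so if such a pair exists the answer cannot be *no*. A round scans $B$ to find $q$, scans $B$ to compute the maximum in (R2), and scans $A$ to delete points. ∎

### 4.4 Overall Algorithm

Let $s_g$ be the set of core points in $P_g$, and call $g$ a *core grid* if $s_g\neq\emptyset$.

> **Algorithm 2. GriT-DBSCAN**
>
> 1. Construct the grids and the grid tree, and compute every list $Nei(g)$.
> 2. If $n_g\ge MinPts$, mark all points of $P_g$ as core points. Otherwise test each point of $P_g$ by counting the points close to it in the grids of $Nei(g)$.
> 3. While some core grid is unvisited, run a breadth-first search from it. The search passes from $g$ to an unvisited core grid $g'\in Nei(g)$ when FastMerging$(s_g,s_{g'})$ returns *yes*. The core points of the grids reached in one search form a cluster.
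> 4. For each non-core point $x\in P_g$, scan the grids of $Nei(g)$ and add $x$ to the cluster of every core point close to it. If there is none, mark $x$ as noise.

Let $\kappa$ be the largest number of iterations begun in any call of FastMerging, with $\kappa=1$ if there is no call.

**Theorem 4.** GriT-DBSCAN returns exactly the DBSCAN clustering, in $O((\kappa+MinPts)\,n+\eta)$ expected time. For fixed $d$ and $MinPts$, this is $O(\kappa n+\eta)$.

The expectation concerns only the hash table. The statement holds for every choice of the initial pivots.

*Proof.* We first prove exactness. By Theorem 1, Step 2 marks precisely the core points, and each $s_g$ is a clique of $H$. Contract each non-empty $s_g$ to one vertex. This preserves connected components. By Theorems 1 and 3, distinct core grids $g$ and $g'$ are adjacent in the contracted graph if and only if $g'\in Nei(g)$ and FastMerging$(s_g,s_{g'})$ returns *yes*. Step 3 is therefore a breadth-first search of that graph, and it finds the components $K$ of $H$. Step 4 sees every point close to $x$, by Theorem 1, so it extends each $K$ to $N_\epsilon(K)$. By (1), these sets are the DBSCAN clusters.

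We next bound the time. Theorem 1 covers Step 1. Apart from $O(n)$ bookkeeping, all later work is done for ordered pairs $(g,g')$ with $g'\in Nei(g)$. Steps 2 and 4 scan $P_{g'}$ for a point of $P_g$ only if $n_g<MinPts$. Step 3 calls FastMerging$(s_g,s_{g'})$ at most once, for at most $2\kappa$ rounds. The pair thus costs $O((\kappa+MinPts)(n_g+n_{g'}))$. Since the neighbor relation is symmetric,

$$\sum_{g\in Gs}\ \sum_{g'\in Nei(g)}(n_g+n_{g'})=2\sum_{g\in Gs}|Nei(g)|\,n_g\le 2Dn ,$$

and the bound follows. ∎

**Remark 1.** The bound in [5] suppresses $MinPts$ and $d$. Both are constants there: the last step of that proof absorbs a term $MinPts\cdot n$, and Remark 3 of [5] records the exponential dependence on $d$. Theorem 4 above therefore contains Theorem 4 of [5] in full.

## 5 The Number of Iterations

The experiments in [5] found $\kappa\le 11$. We have not changed the algorithm, so we add no experiments. We ask instead how large $\kappa$ can be.

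### 5.1 Data Sets with a Gap

For completeness we recover the packing bound of [5, Theorem 3], by the same idea. Consider a call on sets $A$ and $B$, where $A$ lies in one grid. Let $A'$ be the set of points of $A$ that are close to no point of $B$. If $A'$ is empty, the first round returns *yes*. Otherwise put

$$\tau=\min_{x\in A',\,y\in B}dist(x,y)-\epsilon>0 .$$

Every iteration opens with a pivot from the original set $A$. If its first round does not return *yes*, the pivot lies in $A'$, because close pairs are never broken. Rule (R1) then deletes every remaining point of $A$ at distance less than $\tau$ from it.

The opening pivots are thus pairwise at least $\tau$ apart. The open balls of radius $\tau/2$ around them are disjoint and lie in a cube of side $\ell+\tau$. So the call has at most $(\ell+\tau)^d/V_{\tau/2}$ iterations, where $V_{\tau/2}$ is the volume of one ball.

### 5.2 A Worst-Case Data Set

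Without a lower bound on $\tau/\epsilon$, the number of iterations can grow linearly.

**Theorem 5.** Let $d=2$ and $n=2m$ with $m\ge\max\{MinPts,2\}$. There are a set of $n$ points and a radius $\epsilon$, with $\eta=1$, on which every execution of GriT-DBSCAN has $\kappa\ge n/4$ and takes $\Omega(n^2)$ time.

*Proof.* Choose distinct unit vectors $u_1,\dots,u_m$ within distance $0.01$ of $(1,0)$, and let

$$P=\{u_1,\dots,u_m\}\cup\{2u_1,\dots,2u_m\}.$$

Call $u_i$ and $2u_i$ *mates*. For $0.99<\epsilon<1$, the two halves of $P$ lie in the neighboring grids $(0,0)$ and $(1,0)$, and all points are core points. Points in different halves are at distance at least $1$. Step 3 therefore calls FastMerging on the two halves, and the call runs until one of them is empty.

Let $p\ne x$ lie in the same half, and let $y$ be the mate of $x$, so that $dist(x,y)=1$. The chord $px$ is neither radial nor tangent to its circle. Hence the triangle $pxy$ is non-degenerate and has no right angle at $x$. With distances measured from $p$, this says that

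$$r_y-r_x<\epsilon\qquad\text{and}\qquad\Big(r_x-\sqrt{r_y^2-\epsilon^2}\Big)^2+\epsilon^2>1 \tag{6}$$

hold at $\epsilon=1$. There are finitely many pairs $(p,x)$, so by continuity we can fix $\epsilon\in(0.99,1)$ for which (6) holds for all of them.

Suppose that $p$ is the pivot and that $x$ and $y$ are both still present. The first inequality in (6) prevents (R1) from deleting $x$, since $r_q\le r_y$. The second prevents (R2) from deleting $x$, by (5). So a round breaks at most one pair of mates, namely the pair of its pivot.

It follows that there are at least $m$ rounds, and that for $k\le m$ the $k$th round scans at least $m-k+1$ points. Hence $\kappa\ge m/2$ and the time is $\Omega(m^2)$. ∎

**Remark 2.** The description of GriT-DBSCAN in [5] as linear in the size of the data set must therefore be understood as conditional on $\kappa$ being bounded. The formal statement, with the factor $\kappa$, is correct.

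## 6 Conclusions

We have given a short proof that GriT-DBSCAN is exact and runs in $O(\kappa n+\eta)$ expected time. Both pruning rules follow from inequality (4), by evaluating $f$ at $0$ and at $\arcsin(\epsilon/r_y)$. A contraction of cliques then gives the clusters, and a sum over neighboring grids gives the running time. The square term in (5) also shows when pruning makes little progress, which leads to planar inputs on which the bound is attained with $\kappa=\Theta(n)$.
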